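\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[skins,breakable]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\boldsymbol{\mathcal{M}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
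\newcommand{\vy}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mO}{\mathbf{O}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mSigma}{\mathbf{\Sigma}}
\newcommand{\mGamma}{\mathbf{\Gamma}}
\newcommand{\mOmega}{\mathbf{\Omega}}
\newcommand{\mLambda}{\mathbf{\Lambda}}
\newcommand{\mPsi}{\mathbf{\Psi}}
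\newcommand{\mXi}{\mathbf{\Xi}}
\newcommand{\hW}{\widehat{\mW}}
\newcommand{\toas}{\xrightarrow{\mathrm{a.s.}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{Diag}

\title{The Exact Threshold for Whitening Spherical Gaussian Mixtures\\ in Large Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor methods for a spherical Gaussian mixture model (GMM) rely on a whitening matrix, which makes the component means orthogonal. When the ratio of dimension to sample size tends to $c>0$, Boudjemaa et al.\ construct such a matrix provided that every spike of the covariance exceeds the spectral threshold $\sqrt c$. We show that this condition is almost never needed, and we determine the one that is. For every mixture with linearly independent means, we give a critical ratio $c_\star$ below which whitening is possible without knowing the parameters, and above which it is impossible for every estimator of bounded norm. The only obstructions are equitable partitions of the Gram matrix of the means. A generic mixture has none, and we whiten it in linear time at every noise level and every ratio $c$. For the other mixtures, our polynomial-time algorithm covers the previously known range and reaches $c_\star$ up to a factor that depends only on the weights. The whitening error decays at the parametric rate. As a consequence, the weights and the Gram matrix can be estimated consistently even when the sample covariance has no outlier.
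\end{abstract}

\section{Introduction}
\label{sec:intro}

Many estimators of latent variable models begin with a linear change of coordinates, called whitening, after which the unknown components are orthogonal \cite{anandkumar}, \cite{hsu}. The spherical Gaussian mixture model (GMM) is a standard example. One observes $N$ independent vectors
\begin{equation}
\label{eq:gmm}
\vx_n=\bmu_{z_n}+\sigma\vg_n\in\RR^P,\qquad \PP(z_n=k)=\omega_k\quad(1\le k\le K),
\end{equation}
where $\vg_n\sim\mathcal N(0,\mI_P)$ is independent of the hidden label $z_n$. Their second moment is
\[
\E[\vx_n\vx_n^\top]=\mM_2+\sigma^2\mI_P,\qquad \mM_2=\sum_{k=1}^K\omega_k\bmu_k\bmu_k^\top .
\]
A $K\times P$ matrix $\mW$ whitens the mixture if $\mW\mM_2\mW^\top=\mI_K$. The vectors $\vv_k=\omega_k^{1/2}\mW\bmu_k$ are then orthonormal, so the moment tensor
\begin{equation}
\label{eq:tensor}
\cM_3(\mW,\mW,\mW):=\sum_{k=1}^K\omega_k(\mW\bmu_k)^{\otimes3}=\sum_{k=1}^K\omega_k^{-1/2}\vv_k^{\otimes3}
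\end{equation}
can be decomposed by spectral methods.

In the \emph{large-dimensional regime} (LDR), where $P/N\to c\in(0,\infty)$, the matrix $\mM_2$ cannot be estimated consistently and plug-in whitening fails. Boudjemaa, Kalle, Mai, Goulart and F\'evotte \cite{source} repaired it by rescaling the $K$ leading sample eigenvectors. Write $\sigma^2\ell_1\ge\dots\ge\sigma^2\ell_K>0$ for the nonzero eigenvalues of $\mM_2$, and call the $\ell_k$ the \emph{spikes}. Their main result \cite[Theorem~2]{source} gives a matrix $\hW$ of bounded norm with
\begin{equation}
\label{eq:goal}
\langle\hW\bmu_i,\hW\bmu_j\rangle\toas\omega_i^{-1}\delta_{ij},
\end{equation}
provided that $c<\ell_K^2$. In other words, even the weakest spike must lie above the Baik--Ben Arous--P\'ech\'e transition \cite{bbp}. Otherwise the limiting Gram matrix of their whitened means is singular.

To our knowledge, this is the best guarantee available for \eqref{eq:goal}. The optimal error bounds for estimating the whole mixture \cite{doss}, \cite{hecheng} vanish only when $P/N\to0$. The thresholds known for clustering in the LDR \cite{lesieur}, \cite{banks}, \cite{miolane} tell when \emph{some} part of the signal can be detected or estimated. Whitening asks for more, since no direction of the signal subspace may be lost.

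We determine when \eqref{eq:goal} can be achieved. The answer involves the \emph{equitable} partitions of the components: those for which the differences between means in the same block are orthogonal to all block averages. From these partitions we define an effective spike $\ell_\star\in\{\ell_1,\dots,\ell_K,\infty\}$ and, through a variational problem over $K\times K$ matrices, a critical ratio $c_\star$. They satisfy
\[
\ell_K^2\ \le\ \ell_\star^2\ \le\ c_\star\ \le\ \ell_\star^2/\omega_{\min}^2,\qquad \omega_{\min}=\min_k\omega_k.
\]
Our main result, Theorem~\ref{thm:main}, shows that whitening with bounded norm is (i) possible in polynomial time for $c<\ell_\star^2$, (ii) possible for $c<c_\star$, and (iii) impossible for $c>c_\star$. The estimators need only the data and $K$, and their error is of order $N^{-1/2}$. For almost every Gram matrix $\ell_\star=\infty$, so the spectral condition of \cite{source} disappears altogether.

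Several ideas in the proofs have precedents. That a recovered direction can reveal further ones through nonlinear dependence is the ``staircase'' mechanism, studied for multi-index models in \cite{troiani} and for two spikes with dependent latent variables in \cite{bardone}, \cite{mendes}. Our iteration is a sample version of a tensor Krylov method \cite{savas}. Equitable partitions come from algebraic graph theory \cite[Chapter~9]{godsil}. The link between recovery, testing and free energy appears for sparse graph models in \cite{coja}, \cite{mossel}. We take the limit of the free energy from \cite{miolane}, and our explicit upper bound on $c_\star$ uses the second moment method as in \cite{banks}. What we add is the proof that equitable partitions are the only obstructions to whitening, together with the resulting algorithm and exact threshold.

\section{Model and assumptions}
\label{sec:model}

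Consider the model \eqref{eq:gmm}. Put $\mM=[\bmu_1,\dots,\bmu_K]$, $\mOmega=\diag(\omega_1,\dots,\omega_K)$ and $\mX=[\vx_1,\dots,\vx_N]$, so that $\mM_2=\mM\mOmega\mM^\top$.

\paragraph{Assumptions.} The setting is that of \cite{source}.
\begin{itemize}
\item[(A1)] \textbf{Large-dimensional regime.} $N\to\infty$ and $P/N\to c\in(0,\infty)$.
\item[(A2)] \textbf{Fixed components.} The number $K\ge2$, the weights $\omega_k>0$ and the variance $\sigma^2>0$ do not depend on $N$.
\item[(A3)] \textbf{Fixed, non-degenerate geometry.} The Gram matrix $\mG=\mM^\top\mM$ is positive definite and does not depend on $N$.
\end{itemize}
Repeated spikes are allowed. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius products. A \emph{frame} is a matrix with orthonormal columns, of size $P\times K$ unless stated otherwise. Almost sure limits hold however the data for different $N$ are coupled.

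\begin{definition}
Let $\err(\mW)=\|\mW\mM_2\mW^\top-\mI_K\|$. An estimator $\hW\in\RR^{K\times P}$ is \emph{consistent} if, almost surely, $\err(\hW)\to0$ and $\limsup\|\hW\|<\infty$.
\end{definition}

Since $\hW\mM\mOmega^{1/2}$ is square, $\err(\hW)\toas0$ is equivalent to \eqref{eq:goal}. The norm condition says that the whitened noise has bounded covariance. It holds for the estimator of \cite{source} when $c<\ell_K^2$.

\paragraph{Two elementary estimates.} The standard bound on the norm of a Gaussian matrix gives, with probability at least $1-e^{-N/2}$,
\begin{equation}
\label{eq:norm}
\|\mX\|\le\sqrt N\max_k\|\bmu_k\|+\sigma(\sqrt P+2\sqrt N).
\end{equation}
Next, let $\mB$ be a matrix with $P$ rows, a bounded number of columns and bounded norm, independent of a batch $I$ of samples. The moments of $\mB^\top\vx_n$, $n\in I$, are bounded uniformly in $P$. Hence, for each fixed polynomial $f$,
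\begin{equation}
\label{eq:average}
\E\Big|\frac1{|I|}\sum_{n\in I}\big(f(\mB^\top\vx_n)-\E[f(\mB^\top\vx_n)\mid\mB]\big)\Big|^4=O(|I|^{-2}).
\end{equation}
By the Borel--Cantelli lemma these centered averages tend to zero almost surely, even simultaneously over $O(\log N)$ batches of size at least a constant times $N/\log N$. By truncation, this convergence persists if we only know that $\limsup\|\mB\|<\infty$ almost surely. As in \cite{source}, we estimate the variance by $\hat\sigma^2=\|\mX\|_F^2/(NP)$. Its bias is $O(N^{-1})$ and its variance is $O(N^{-2})$, so $\hat\sigma^2\toas\sigma^2$.

\paragraph{Sample eigenvalues in the LDR.} From random matrix theory we need only the limits of the leading eigenvalues. Let $\tau(\ell)=(1+\ell)(1+c/\ell)$ for $\ell>\sqrt c$, and $\tau(\ell)=(1+\sqrt c)^2$ for $0\le\ell\le\sqrt c$. Note that $\tau(\ell)>\tau(0)$ when $\ell>\sqrt c$.

\begin{theorem}[Leading eigenvalues; adapted from {\cite[Sections~2 and~3.1]{bgn}}]
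\label{thm:eig}
Let $\mXi$ be a standard Gaussian $P\times N$ matrix, with $P/N\to c$. Let $\mS$ be an independent matrix of rank at most $K$, such that the $K$ leading eigenvalues of $\mS\mS^\top/N$ converge almost surely to constants $s_1\ge\dots\ge s_K\ge0$. Then, for $k\le K$, the $k$th eigenvalue of $(\mS+\mXi)(\mS+\mXi)^\top/N$ converges almost surely to $\tau(s_k)$.
\end{theorem}

In \cite{bgn} the signal has fixed singular values and uniformly random singular vectors. The form above follows by orthogonal invariance of $\mXi$, Weyl's inequality and Gaussian concentration of singular values.

\paragraph{Free energy in the LDR.} For a square-integrable random vector or matrix $\mS$, and an independent standard Gaussian $\mXi$ of the same shape, set
\[
\cD(\mS)=\KL(\mS+\mXi\,\|\,\mXi)=\E\log L_{\mS}(\mS+\mXi),\qquad
L_{\mS}(\mY)=\E_{\mS}\,e^{\langle\mS,\mY\rangle-\|\mS\|_F^2/2}.
\]
Here $\KL$ is the Kullback--Leibler divergence between the two laws, and $L_{\mS}$ is their density ratio.

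\begin{theorem}[Limiting free energy; {\cite[Theorem~2]{miolane}}, see also \cite{reeves}]
\label{thm:rs}
Let $\vy_1,\dots,\vy_N$ be independent copies of a square-integrable vector $\vy\in\RR^K$ with invertible covariance. Let $\mZ$ be an independent standard Gaussian $P\times K$ matrix, and let $\vg\sim\mathcal N(0,\mI_K)$. If $P/N\to c$, then
\[
\frac1N\cD\Big(\frac{\mZ[\vy_1,\dots,\vy_N]}{\sqrt{cN}}\Big)\longrightarrow
\sup_{\mA\succeq0}\ \inf_{\mQ\succeq0}\Big\{\cD(\mA^{1/2}\vy)+c\,\cD(\mQ^{1/2}\vg)-\frac c2\tr(\mA\mQ)\Big\}.
\]
\end{theorem}

This is the case $\alpha=c$, $\lambda=1/c$, $P_V=\mathcal N(0,\mI_K)$ of the cited theorem, with $\mathbf q_v=\mA$ and $\mathbf q_u=c\mQ$. To adapt it to a fixed Gram matrix we use a convexity inequality, which will also serve in the impossibility proof.

\begin{lemma}[Comparison of two signals]
\label{lem:compare}
Let $(\mS_0,\mS_1)$ be square-integrable and independent of $\mXi$, and put $\mY_i=\mS_i+\mXi$. Then
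\begin{equation}
\label{eq:compare}
\cD(\mS_1)-\cD(\mS_0)\ \ge\ \KL(\mY_1\|\mY_0)+\E\big\langle\E[\mS_0\mid\mY_0],\,\mS_1-\mS_0\big\rangle .
\end{equation}
In particular, $|\cD(\mS_1)-\cD(\mS_0)|^2\le\E\|\mS_1-\mS_0\|_F^2\cdot\max_i\E\|\mS_i\|_F^2$.
\end{lemma}

\begin{proof}
The function $f=\log L_{\mS_0}$ is convex, grows at most quadratically, and satisfies $\nabla f(\mY_0)=\E[\mS_0\mid\mY_0]$. Therefore
\[
\cD(\mS_1)-\KL(\mY_1\|\mY_0)=\E f(\mY_1)\ge\E f(\mY_0)+\E\langle\nabla f(\mY_0),\mS_1-\mS_0\rangle,
\]
which is \eqref{eq:compare}. For the second claim, use $\KL\ge0$ and the Cauchy--Schwarz inequality, and then exchange $\mS_0$ and $\mS_1$.
\end{proof}

\begin{lemma}[Uniformly oriented signal]
\label{lem:formula}
Let $\vy_1,\dots,\vy_N$ be independent copies of any square-integrable $\vy\in\RR^K$, and let $\mU$ be an independent uniformly random frame. If $P/N\to c$, then $N^{-1}\cD(\mU[\vy_1,\dots,\vy_N])$ converges to
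\begin{equation}
\label{eq:Phi}
\Phi_{\vy}(c):=\sup_{0\preceq\mA\prec\mI_K}\Big\{\cD(\mA^{1/2}\vy)+\frac c2\big(\tr\mA+\log\det(\mI_K-\mA)\big)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $2\cD(\mQ^{1/2}\vg)=\tr\mQ-\log\det(\mI_K+\mQ)$. The infimum in Theorem~\ref{thm:rs} is thus $-\infty$ unless $\mA\prec\mI_K$, in which case it is attained at $\mQ=(\mI_K-\mA)^{-1}-\mI_K$. So the limit in that theorem equals \eqref{eq:Phi}.

Realize $\mU$ as $\mZ(\mZ^\top\mZ)^{-1/2}$. Then $\E\|\mZ/\sqrt{cN}-\mU\|^2\le\E\|\mZ^\top\mZ/(cN)-\mI_K\|^2\to0$, and Lemma~\ref{lem:compare} gives the claim when $\vy$ has invertible covariance. In general, replace $\vy$ by $\vy+\epsilon\vg$ with $\vg$ independent. By Lemma~\ref{lem:compare}, this changes $N^{-1}\cD(\mU[\vy_1,\dots,\vy_N])$ by $O(\epsilon)$ uniformly in $N$, and $\cD(\mA^{1/2}\vy)$ by $O(\epsilon)$ uniformly in $0\preceq\mA\prec\mI_K$. Let $\epsilon\to0$.
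\end{proof}

\section{Whitening in large dimension}
\label{sec:whitening}

We first define the two thresholds. We then give an iteration that turns a weakly informative frame into a consistent whitening matrix, and two ways of initializing it. A converse completes the proof of the main theorem.

\subsection{Equitable partitions and phase transitions}
\label{ssec:partitions}

Let $\Pi$ be a partition of $\{1,\dots,K\}$, and let $b(k)$ be the block containing $k$. Define block weights, block means and residuals by
\[
\omega_b=\sum_{k\in b}\omega_k,\qquad
\bar\bmu_b=\frac1{\omega_b}\sum_{k\in b}\omega_k\bmu_k,\qquad
\bnu_k^\Pi=\bmu_k-\bar\bmu_{b(k)}.
\]
The \emph{merged data} $\mX_\Pi$ have columns $\bar\bmu_{b(z_n)}+\sigma\vg_n=\vx_n-\bnu^\Pi_{z_n}$. They follow a mixture with $|\Pi|$ components.

\begin{definition}
The partition $\Pi$ is \emph{equitable} if $\langle\bnu_k^\Pi,\bar\bmu_b\rangle=0$ for all $k$ and all $b\in\Pi$. We denote by $\cE$ the set of equitable partitions with fewer than $K$ blocks.
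\end{definition}

For $\Pi\in\cE$, the two sums in
\[
\mM_2=\sum_{b\in\Pi}\omega_b\bar\bmu_b\bar\bmu_b^\top+\sum_{k=1}^K\omega_k\bnu_k^\Pi(\bnu_k^\Pi)^\top
\]
have orthogonal ranges. The spikes therefore split into the $|\Pi|$ spikes of the merged mixture and $K-|\Pi|$ \emph{residual} spikes. Our first threshold involves only the largest residual spike of each partition:
\begin{equation}
\label{eq:lstar}
\ell_\Pi=\sigma^{-2}\Big\|\sum_{k=1}^K\omega_k\bnu_k^\Pi(\bnu_k^\Pi)^\top\Big\|,\qquad
\ell_\star=\min_{\Pi\in\cE}\ell_\Pi\qquad(\min\emptyset=\infty).
\end{equation}
Thus $\ell_\star\in\{\ell_1,\dots,\ell_K,\infty\}$, and in particular $\ell_\star\ge\ell_K$.

For the second threshold, let $\vm_k=\mG^{1/2}\ve_k/\sigma\in\RR^K$, where $\ve_k$ is the $k$th coordinate vector, and let $\bar\vm_b$ be the corresponding block means. Let $z$ be a label with law $(\omega_k)$. Using \eqref{eq:Phi}, put $F=\Phi_{\vm_z}$ and $F_\Pi=\Phi_{\bar\vm_{b(z)}}$, and define
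\begin{equation}
\label{eq:cstar}
\cC=\{c>0:\ F(c)>F_\Pi(c)\ \text{for all }\Pi\in\cE\},\qquad c_\star=\sup\cC\qquad(\sup\emptyset=0).
\end{equation}
These functions are finite suprema of affine functions of $c$, hence continuous, so $\cC$ is open. Both thresholds depend only on $(\omega,\mG,\sigma)$.

Let $\mU$ be a uniform frame independent of the labels, and set
\[
\mS=\mU[\vm_{z_1},\dots,\vm_{z_N}],\qquad \mS_\Pi=\mU[\bar\vm_{b(z_1)},\dots,\bar\vm_{b(z_N)}].
\]
Write $\PP_N$ and $\PP_{N,\Pi}$ for the laws of $\sigma(\mS+\mXi)$ and $\sigma(\mS_\Pi+\mXi)$. They are the laws of $\mX$ and $\mX_\Pi$ when the means are \emph{uniformly oriented}, that is, when $\mM=\mU\mG^{1/2}$. The difference $\mS-\mS_\Pi$ has mean zero given $\mU$, $\mXi$ and the blocks $b(z_n)$. The last term of \eqref{eq:compare} therefore vanishes for this pair, and Lemmas~\ref{lem:compare} and~\ref{lem:formula} yield
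\begin{equation}
\label{eq:KLgap}
\limsup_N\frac1N\KL(\PP_N\|\PP_{N,\Pi})\le F(c)-F_\Pi(c).
\end{equation}

\begin{remark}[Generic mixtures]
\label{rem:generic}
The overall mean $\bar\bmu=\sum_k\omega_k\bmu_k$ is a combination of block means. So $\langle\bmu_k,\bar\bmu\rangle$ is constant on each block of an equitable partition, and $\cE=\emptyset$ whenever these $K$ numbers are distinct. For any fixed weights, this excludes only the matrices $\mG$ lying in $\binom K2$ hyperplanes.
\end{remark}

The next lemma explains why equitable partitions arise. For a subspace $\cL\subseteq\RR^K$, let $\cQ(\cL)$ be the span of $\cL$, the all-ones vector $\one$, and the entrywise products $\vu\circ\vv$ with $\vu,\vv\in\cL$.

\begin{lemma}[Stable subspaces]
\label{lem:algebra}
If $\cL\ne\RR^K$ and $\mG\mOmega\,\cQ(\cL)\subseteq\cL$, then $\cL$ is the space of vectors that are constant on the blocks of some $\Pi\in\cE$.
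\end{lemma}

\begin{proof}
Since $\mG\mOmega$ is invertible, $\dim\cQ(\cL)\le\dim\cL$, and so $\cQ(\cL)=\cL$. Thus $\cL$ contains $\one$ and is closed under entrywise products. Put $i$ and $j$ in the same block of $\Pi$ when $u_i=u_j$ for all $\vu\in\cL$. For distinct blocks $b,b'$, some element of $\cL$ equals $1$ on $b$ and $0$ on $b'$. Multiplying these elements over $b'$ shows that the indicator $\one_b$ lies in $\cL$. Hence $\cL$ consists of all block-constant vectors, and $|\Pi|<K$. Finally $\mG\mOmega\one_b\in\cL$, and its $k$th entry is $\omega_b\langle\bmu_k,\bar\bmu_b\rangle$. So $\langle\bmu_k,\bar\bmu_b\rangle$ equals its weighted average over $b(k)$, which means that $\langle\bnu_k^\Pi,\bar\bmu_b\rangle=0$.
\end{proof}

\subsection{Iterated whitening}
\label{ssec:iteration}

To whiten, it suffices to find a frame $\mB$ for which $\mM^\top\mB$ stays uniformly invertible. Indeed, the data projected on $\mB$ have fixed dimension, and fresh samples whiten them in the classical way. Algorithm~1 builds such a frame by correlating the samples with quadratic functions of their current projections. It uses the feature vector
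\[
\phi(\vy)=\big(1,\ (y_i)_{i\le K},\ (y_iy_j)_{i\le j\le K}\big),\qquad\vy\in\RR^K.
\]

\begin{tcolorbox}[enhanced,breakable,sharp corners,boxrule=0.4pt,colback=white,colframe=black,title={Algorithm 1: Iterated whitening}]
\textbf{Input:} samples $\vx_1,\dots,\vx_N$, the number $K$, a fraction $\eta\in(0,1)$, an initializer.\\
\textbf{Output:} a matrix $\hW\in\RR^{K\times P}$ and a score $\hat\gamma$.
\begin{enumerate}[1)]
\item \textbf{Split and initialize.} Set aside disjoint batches $I_1,\dots,I_{2K}$, each of size $N_1=\lfloor\eta N/(2K)\rfloor$, and write $\widehat\mSigma_s=N_1^{-1}\sum_{n\in I_s}\vx_n\vx_n^\top$. Apply the initializer to the remaining samples to obtain a frame $\mB_0$.
\item \textbf{Iterate} the following two steps for $t=1,\dots,K$.

\emph{Expand.} Compute
\[
\mT_t=\frac1{N_1}\sum_{n\in I_{2t-1}}\vx_n\,\phi(\mB_{t-1}^\top\vx_n)^\top,
\]
and let $\mC_t$ be an orthonormal basis of the column space of $\mD_t=[\mB_{t-1},\mT_t]$.

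\emph{Compress.} Let $\mV_t$ hold $K$ leading orthonormal eigenvectors of $\mC_t^\top\widehat\mSigma_{2t}\mC_t$, and set $\mB_t=\mC_t\mV_t$.
\item \textbf{Whiten.} Let $\hat\gamma$ be the smallest eigenvalue of $\widehat\mGamma=\mB_K^\top\widehat\mSigma_{2K}\mB_K-\hat\sigma^2\mI_K$. Return $\hW=\widehat\mGamma^{-1/2}\mB_K^\top$ if $\hat\gamma>0$, and $\hW=0$ otherwise.
\end{enumerate}
\end{tcolorbox}

The matrices $\widehat\mSigma_s$ need not be formed. Apart from the initializer, a run costs $O(NP)$ operations for fixed $K$. The initializer has to provide only the following.

\begin{definition}
A sequence of random frames $\mB$ is a \emph{seed} if $\liminf_N\max_k\|\mB^\top\bnu_k^\Pi\|>0$ almost surely, for each $\Pi\in\cE$.
\end{definition}

If $\cE=\emptyset$, every sequence of frames is a seed. To measure the sampling error of a run, put
\[
\widehat\mA_t=\mC_t^\top(\widehat\mSigma_{2t}-\hat\sigma^2\mI_P)\mC_t,\qquad
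\varepsilon=\max_{t\le K}\|\widehat\mA_t-\mC_t^\top\mM_2\mC_t\|.
\]
The matrix $\mC_t$ is independent of the batch $I_{2t}$ and has at most $K+\binom{K+2}2$ columns. By \eqref{eq:average}, $\varepsilon\toas0$ and $\varepsilon=O_{\PP}(N^{-1/2})$ for fixed $\eta$. Since $\|\widehat\mGamma-\mB_K^\top\mM_2\mB_K\|\le\varepsilon$, every run with $\hat\gamma>0$ satisfies
\begin{equation}
\label{eq:certificate}
\hat\gamma\le\|\mM_2\|+\varepsilon,\qquad \|\hW\|=\hat\gamma^{-1/2},\qquad \err(\hW)\le\varepsilon/\hat\gamma .
\end{equation}
It remains to bound the score from below.

\begin{lemma}[A seed reveals all directions]
\label{lem:boost}
Assume (A1)--(A3) and fix $\eta$. If $\mB_0$ is a seed, then $\liminf\hat\gamma>0$ almost surely.
\end{lemma}

\begin{proof}
We follow the overlaps $\mO_t=\mM^\top\mB_t$, which are bounded $K\times K$ matrices.

\emph{Expansion.} For a $K\times K$ matrix $\mO$ with rows $\vo_k^\top$, let $\mPsi(\mO)$ have rows $\E\,\phi(\vo_k+\sigma\vg)^\top$, and let $\mJ(\mO)=\sigma\sum_k\omega_k\E[\vg\,\phi(\vo_k+\sigma\vg)^\top]$, where $\vg\sim\mathcal N(0,\mI_K)$. Both are polynomial in $\mO$. The columns of $\mPsi(\mO)$ are $\one$, the columns $\mO_{\cdot i}$ of $\mO$, and the vectors $\mO_{\cdot i}\circ\mO_{\cdot j}+\sigma^2\delta_{ij}\one$. Hence
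\begin{equation}
\label{eq:range}
\operatorname{range}\mPsi(\mO)=\cQ(\operatorname{range}\mO).
\end{equation}
Condition on $\mB_{t-1}$. For $n\in I_{2t-1}$, the part of $\vg_n$ orthogonal to $\mB_{t-1}$ is centered and independent of $\mB_{t-1}^\top\vx_n$. Therefore
\[
\E[\mT_t\mid\mB_{t-1}]=\mM\mOmega\,\mPsi(\mO_{t-1})+\mB_{t-1}\mJ(\mO_{t-1}).
\]
Applying \eqref{eq:average} to the matrix $[\mM,\mB_{t-1}]$, we obtain, almost surely,
\begin{equation}
\label{eq:expand}
\mM^\top\mD_t=\big[\mO_{t-1},\ \mG\mOmega\,\mPsi(\mO_{t-1})+\mO_{t-1}\mJ(\mO_{t-1})\big]+o(1).
\end{equation}
Moreover,
\[
\|\mT_t\|^2\le\|\widehat\mSigma_{2t-1}\|\cdot\frac1{N_1}\sum_{n\in I_{2t-1}}\|\phi(\mB_{t-1}^\top\vx_n)\|^2,
\]
so $\limsup\|\mD_t\|<\infty$ almost surely, by \eqref{eq:norm} and \eqref{eq:average}.

\emph{Compression.} The matrix $\mC_t^\top\mM_2\mC_t$ has rank at most $K$. By Weyl's inequality, all eigenvalues of $\widehat\mA_t$ after the $K$th are at most $\varepsilon$. If $\mV_\perp$ completes $\mV_t$ to an orthogonal matrix, it follows that
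\[
\|\mOmega^{1/2}\mM^\top\mC_t\mV_\perp\|^2=\|\mV_\perp^\top\mC_t^\top\mM_2\mC_t\mV_\perp\|\le2\varepsilon .
\]
Thus $\mM^\top\mC_t\mC_t^\top\mM\preceq\mO_t\mO_t^\top+2\varepsilon\mOmega^{-1}$. Since $\mD_t\mD_t^\top\preceq\|\mD_t\|^2\mC_t\mC_t^\top$, we get
\begin{equation}
\label{eq:compress}
(\mM^\top\mD_t)(\mM^\top\mD_t)^\top\preceq\|\mD_t\|^2\big(\mO_t\mO_t^\top+2\varepsilon\mOmega^{-1}\big).
\end{equation}

\emph{Growth of the range.} Fix an outcome for which the seed property and all the almost sure statements above hold. Take any subsequence along which $\mO_0,\dots,\mO_K$ converge, and let $\cL_t$ be the range of the limit of $\mO_t$. By \eqref{eq:compress}, the range of the limit of $\mM^\top\mD_t$ lies in $\cL_t$. With \eqref{eq:range} and \eqref{eq:expand}, this gives
\[
\cL_t\ \supseteq\ \cL_{t-1}+\mG\mOmega\,\cQ(\cL_{t-1}),\qquad t=1,\dots,K.
\]
Suppose that $\cL_K\ne\RR^K$. The $K+1$ nested spaces $\cL_0,\dots,\cL_K$ then have dimension at most $K-1$, so $\cL_t=\cL_{t-1}$ for some $t$. By Lemma~\ref{lem:algebra}, there is $\Pi\in\cE$ such that all vectors in $\cL_t$, and hence in $\cL_0$, are constant on its blocks. Then $\mB_0^\top(\bmu_i-\bmu_j)\to0$ along the subsequence whenever $b(i)=b(j)$. So $\mB_0^\top\bnu_k^\Pi\to0$ for all $k$, contradicting the seed property.

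By compactness, the smallest singular value of $\mO_K$ is therefore eventually bounded away from zero. Finally, $\widehat\mGamma$ is within $\varepsilon$ of $\mB_K^\top\mM_2\mB_K=\mO_K^\top\mOmega\mO_K$.
\end{proof}

The score also lets us choose the inputs from the data. Fix an infinite list of inputs, the $j$th consisting of an initializer and a fraction $\eta_j\in[1/(j+1),1)$. \emph{Selection} from this list means running Algorithm~1 on the first $\lceil\log N\rceil$ inputs and returning the output of a run that maximizes $\hat\gamma^{(j)}/j$.

\begin{lemma}[Selection]
\label{lem:select}
If some fixed input in the list produces a seed, then the selected matrix $\hW$ is consistent and $\err(\hW)=O_{\PP}(N^{-1/2})$.
\end{lemma}

\begin{proof}
The errors $\varepsilon^{(j)}$ of the runs tend to zero almost surely, uniformly in $j\le\lceil\log N\rceil$, by \eqref{eq:average}. So by \eqref{eq:certificate} all scores are eventually at most $\|\mM_2\|+1$. By Lemma~\ref{lem:boost}, the selected index $\hat\jmath$ satisfies $\liminf\hat\gamma^{(\hat\jmath)}/\hat\jmath>0$ almost surely. Hence $\hat\jmath$ and $1/\hat\gamma^{(\hat\jmath)}$ are almost surely eventually bounded, and \eqref{eq:certificate} gives consistency. These two sequences are in particular tight. Since $\varepsilon^{(j)}=O_{\PP}(N^{-1/2})$ for each fixed $j$, the rate follows as well.
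\end{proof}

\subsection{Spectral and posterior initializations}
\label{ssec:seeds}

Both initializations are analyzed by comparing $\mX$ with $\mX_\Pi$. A frame that is nearly orthogonal to the residuals fits the two data sets equally well. It cannot fit $\mX$ optimally if merging lowers the optimal fit.

\begin{lemma}[Spectral seed]
\label{lem:pca}
Assume (A1)--(A3) with $c<\ell_\star^2$. Then a frame $\mB$ of $K$ leading eigenvectors of $\mX\mX^\top$ is a seed.
\end{lemma}

\begin{proof}
Fix $\Pi\in\cE$, and let $(\ell_k')$ be the list $(\ell_k)$ with the residual spikes replaced by zeros. These are the spikes of $\mX_\Pi$. Since $\ell_\Pi>\sqrt c$, we have $s:=\sum_k\tau(\ell_k)>s':=\sum_k\tau(\ell_k')$. Theorem~\ref{thm:eig} and Ky Fan's maximum principle give, almost surely,
\[
N^{-1}\|\mB^\top\mX\|_F^2\to\sigma^2s,\qquad \limsup N^{-1}\|\mB^\top\mX_\Pi\|_F^2\le\sigma^2s'.
\]
On the other hand, $\|\mB^\top(\mX-\mX_\Pi)\|_F\le\sqrt N\max_k\|\mB^\top\bnu_k^\Pi\|$. By the triangle inequality,
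\[
\liminf_N\max_k\|\mB^\top\bnu_k^\Pi\|\ge\sigma(\sqrt s-\sqrt{s'})>0.\qedhere
\]
\end{proof}

The second initializer uses a guess $\theta=(\omega',\mG',\sigma')$ of the true parameter $\theta_0=(\omega,\mG,\sigma)$. Put $\vm_k'=(\mG')^{1/2}\ve_k/\sigma'$. For a frame $\mB$ and labels $\zeta\in\{1,\dots,K\}^N$, define
\[
H_\theta(\mB,\zeta;\mX)=\sum_{n=1}^N\Big(\log\omega'_{\zeta_n}+\frac1{\sigma'}\langle\vm'_{\zeta_n},\mB^\top\vx_n\rangle-\frac12\|\vm'_{\zeta_n}\|^2\Big).
\]
Let $\pi_\theta$ be the law on frames whose density, relative to the uniform law, is proportional to $\sum_\zeta e^{H_\theta(\mB,\zeta;\mX)}$. It is the posterior law of the orientation of the means under the guess $\theta$.

\begin{lemma}[Posterior seed]
\label{lem:posterior}
Assume (A1)--(A3) with $c\in\cC$. For every fixed $\theta$ in some neighborhood of $\theta_0$, a draw from $\pi_\theta$ is a seed.
\end{lemma}

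\begin{proof}
As $\cE$ is finite, it suffices to treat one $\Pi\in\cE$. Put $\Delta=F(c)-F_\Pi(c)>0$, $h=\max_k\|\vm_k\|$, $\mY=\mX/\sigma$ and $\mY_\Pi=\mX_\Pi/\sigma$. Abbreviate $L=L_{\mS}$ and $L_\Pi=L_{\mS_\Pi}$. Both functions are invariant under orthogonal transformations of $\RR^P$. The joint law of their values at $\mY$ and $\mY_\Pi$ is thus the same for the given means as for uniformly oriented ones.

The functions $\log L$ and $\log L_\Pi$ are $h\sqrt N$-Lipschitz for the Frobenius norm. Changing one label $z_n$ changes $\log L(\mY)$ and $\log L_\Pi(\mY_\Pi)$ by at most $2h^2$. By Gaussian concentration given the labels, followed by McDiarmid's inequality, deviations of order $N$ from the mean have exponentially small probability. So Lemma~\ref{lem:formula} gives
\[
N^{-1}\log L(\mY)\toas F(c),\qquad N^{-1}\log L_\Pi(\mY_\Pi)\toas F_\Pi(c).
\]
Also $\E[L(\mY_\Pi)/L_\Pi(\mY_\Pi)]=1$. By Markov's inequality and Borel--Cantelli, this ratio is eventually at most $N^2$. Hence, almost surely,
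\begin{equation}
\label{eq:ratio}
L(\mY_\Pi)/L(\mY)\le e^{-N\Delta+o(N)}.
\end{equation}

Let $\mathcal B$ be the set of frames with $\max_k\|\mB^\top\bnu_k^\Pi\|\le\sigma\Delta/(2h)$. For $\mB\in\mathcal B$ and every $\zeta$,
\[
H_{\theta_0}(\mB,\zeta;\mX)-H_{\theta_0}(\mB,\zeta;\mX_\Pi)=\frac1\sigma\sum_n\langle\vm_{\zeta_n},\mB^\top\bnu^\Pi_{z_n}\rangle\le\frac{N\Delta}2 .
\]
The normalizing constant of $\pi_{\theta_0}$ is $L(\mY)$. Integrating over $\mathcal B$ and using \eqref{eq:ratio}, we get
\[
\pi_{\theta_0}(\mathcal B)\le e^{N\Delta/2}L(\mY_\Pi)/L(\mY)\le e^{-N\Delta/2+o(N)}.
\]

Every frame satisfies $\sum_n\|\mB^\top\vx_n\|\le\sqrt{KN}\|\mX\|$, which by \eqref{eq:norm} is eventually at most a deterministic constant times $N$. So, for $\theta$ in a deterministic neighborhood of $\theta_0$, we eventually have $|H_\theta-H_{\theta_0}|\le N\Delta/8$ uniformly in $(\mB,\zeta)$. Then $\pi_\theta(\mathcal B)\le e^{N\Delta/4}\pi_{\theta_0}(\mathcal B)$, which is almost surely summable in $N$. By Borel--Cantelli, conditionally on the data, the draw eventually lies outside $\mathcal B$.
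\end{proof}

\subsection{Impossibility of whitening}
\label{ssec:converse}

A whitening matrix, checked on fresh samples, certifies that there are $K$ components. It therefore gives a test against every merged mixture.

\begin{lemma}[Whitening implies testing]
\label{lem:test}
Assume (A1)--(A3) with uniformly oriented means. Suppose that a possibly randomized estimator $\hW$ and a constant $R$ satisfy
\[
\limsup_N\PP\big(\|\hW\|\le R,\ \err(\hW)\le\tfrac12\big)>0 .
\]
Let $0<c'<c$ and $N'=\lceil P/c'\rceil$. Then $\limsup\KL(\PP_{N'}\|\PP_{N',\Pi})/N'>0$ for every $\Pi\in\cE$. In particular, $c'\in\cC$.
\end{lemma}

\begin{proof}
Given $N'$ samples, compute $\hW$ from the first $N$. Let $\widehat\mSigma$ be the empirical second moment of the others, whose number is asymptotically proportional to $N$. Let $\mathcal A$ be the event that $\|\hW\|\le R$ and
\[
\hW(\widehat\mSigma-\sigma^2\mI_P)\hW^\top\succeq\tfrac14\mI_K .
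\]
Condition on the means and on $\hW$, with $\|\hW\|\le R$. Under either model the fresh vectors $\hW\vx_n$ are independent and uniformly sub-Gaussian. By Bernstein's inequality, the matrix on the left is within $1/8$ of its conditional mean, except with probability at most $2K^2e^{-aN}$ for a constant $a>0$.

Under $\PP_{N'}$ that mean is $\hW\mM_2\hW^\top$, so $\limsup\PP_{N'}(\mathcal A)>0$. Under $\PP_{N',\Pi}$ it has rank at most $|\Pi|<K$, so $\PP_{N',\Pi}(\mathcal A)\le2K^2e^{-aN}$. The data processing inequality gives
\[
\KL(\PP_{N'}\|\PP_{N',\Pi})\ge\PP_{N'}(\mathcal A)\log\frac1{\PP_{N',\Pi}(\mathcal A)}-\log2,
\]
which proves the first claim. The second follows from \eqref{eq:KLgap} at ratio $c'$.
\end{proof}

The next lemma gives an explicit range in which no such test exists. For $\Pi\in\cE$, put
\[
\rho_b=\sigma^{-1}\max_{k\in b}\|\bnu_k^\Pi\|,\qquad\kappa_\Pi=\sum_{b\in\Pi}\omega_b\rho_b^4 .
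\]
By \eqref{eq:lstar}, $\omega_k\|\bnu_k^\Pi\|^2\le\sigma^2\ell_\Pi$, and hence $\kappa_\Pi\le\ell_\Pi^2/\omega_{\min}^2$.

\begin{lemma}[Weak residuals]
\label{lem:second}
If $\Pi\in\cE$ and $P/N\to c>\kappa_\Pi$, then $\KL(\PP_N\|\PP_{N,\Pi})=o(N)$.
\end{lemma}

\begin{proof}
Because $\Pi$ is equitable, the vectors $\va_k=\vm_k-\bar\vm_{b(k)}$ lie in the orthogonal complement of the $\bar\vm_b$. Identify this complement with $\RR^r$, where $r=K-|\Pi|$. Condition on all the vectors $\mU\bar\vm_b$ and all the blocks $b_n=b(z_n)$. Then $\mS_\Pi$ is fixed, and
\[
\mR:=\mS-\mS_\Pi=\mV[\va_{z_1},\dots,\va_{z_N}],
\]
where $\mV$ is a uniform $r$-column frame in a fixed subspace of dimension $P-|\Pi|$. The vectors $\va_{z_n}$ are centered, independent of each other and of $\mV$, and satisfy $\|\va_{z_n}\|\le\rho_{b_n}$.

By joint convexity of the divergence, $\KL(\PP_N\|\PP_{N,\Pi})$ is at most the expectation of the conditional value of $\cD(\mR)$. Convexity also gives $\cD(\mR)\le\frac12\E\|\mR\|_F^2=O(N)$. Moreover, for a conditionally independent copy $\mR'$, Jensen's inequality gives
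\[
e^{\cD(\mR)}\le\E\,L_{\mR}(\mXi)^2=\E\,e^{\langle\mR,\mR'\rangle}=\E\,e^{\langle\mV,\mV'\mT\rangle},\qquad\mT=\sum_n\va_{z_n'}\va_{z_n}^\top .
\]
A uniform unit vector $\vu$ in dimension $d$ satisfies $\E e^{\langle\vu,\vs\rangle}\le e^{\|\vs\|^2/(2d)}$. Given the preceding columns, each column of $\mV$ is such a vector in a subspace of dimension at least $p=P-K$. Integrating the columns in turn, and using $\|\mV'\mT\|_F=\|\mT\|_F$, we obtain
\[
e^{\cD(\mR)}\le\E\,e^{\|\mT\|_F^2/(2p)}=\E\,e^{\langle\mZ,\mT\rangle/\sqrt p},
\]
where $\mZ$ is an independent standard Gaussian $r\times r$ matrix. Given $\mZ$, the terms $\va_{z_n'}^\top\mZ\va_{z_n}$ are independent, centered, and at most $\rho_{b_n}^2\|\mZ\|_F$ in absolute value. Put $q=p^{-1}\sum_n\rho_{b_n}^4$. If $q<1$, Hoeffding's lemma yields
\[
e^{\cD(\mR)}\le\E\,e^{q\|\mZ\|_F^2/2}=(1-q)^{-r^2/2}.
\]
Now $q\to\kappa_\Pi/c<1$ in probability. So $\cD(\mR)$ is bounded by a constant outside an event of vanishing probability, on which it is $O(N)$.
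\end{proof}

\subsection{The whitening threshold}
\label{ssec:main}

We now define two estimators, each using only the samples and $K$.
\begin{itemize}
\item $\hW^{\rm sp}$ is obtained by selection from the list with $\eta_j=1/(j+1)$ and the initializer of Lemma~\ref{lem:pca}. It requires $O(\log N)$ truncated eigendecompositions and $O(NP\log N)$ further operations.
\item $\hW^{\rm post}$ is obtained by selection from a list containing every pair of a rational $\eta\in(0,1)$ and an initializer $\pi_\theta$ with rational $\theta$. Entries are repeated as needed to ensure $\eta_j\ge1/(j+1)$. We do not claim that this estimator is efficiently computable.
\end{itemize}

\begin{theorem}[Exact threshold for whitening]
\label{thm:main}
Assume (A1)--(A3), and let $\ell_\star$ and $c_\star$ be given by \eqref{eq:lstar} and \eqref{eq:cstar}.
\begin{enumerate}[(a)]
\item If $c<\ell_\star^2$, then $\hW^{\rm sp}$ is consistent. In particular it satisfies \eqref{eq:goal}, and
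\[
\langle\hW^{\rm sp}\bmu_i,\hW^{\rm sp}\bmu_j\rangle=\omega_i^{-1}\delta_{ij}+O_{\PP}(N^{-1/2}).
\]
\item If $c<c_\star$, the same conclusions hold for $\hW^{\rm post}$.
\item If $c>c_\star$, no estimator is consistent for all sequences of means with Gram matrix $\mG$, even if it is randomized and knows $(\omega,\mG,\sigma)$. More strongly, for uniformly oriented means, every estimator $\hW$ and every constant $R$ satisfy
\[
\PP\big(\|\hW\|\le R,\ \err(\hW)\le\tfrac12\big)\to0 .
\]
\item The thresholds satisfy
\[
\ell_K^2\le\ell_\star^2\le c_\star\le\min_{\Pi\in\cE}\kappa_\Pi\le\ell_\star^2/\omega_{\min}^2 .
\]
Consequently, consistent whitening is possible at every ratio $c$ if and only if $\cE=\emptyset$. In that case one run of Algorithm~1, with $\eta=1/2$ and any deterministic initial frame, achieves the conclusions of (a) in $O(NP)$ operations, for every $c$ and every $\sigma$.
\end{enumerate}
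\end{theorem}

\begin{proof}
In a run with fraction $\eta$, the initializer receives a sample with limiting ratio $c/(1-\eta)$.

(a) For some fixed $j$ we have $c/(1-\eta_j)<\ell_\star^2$. That input produces a seed by Lemma~\ref{lem:pca}, so Lemma~\ref{lem:select} applies. The rate for the dot products follows from $\err(\mW)=\|\mOmega^{1/2}\mM^\top\mW^\top\mW\mM\mOmega^{1/2}-\mI_K\|$.

(b) The set $\cC$ is open and contains a point larger than $c$. So $c/(1-\eta)\in\cC$ for some rational $\eta\in(0,1)$. By Lemma~\ref{lem:posterior}, this $\eta$ and some rational $\theta$ produce a seed. Apply Lemma~\ref{lem:select}.

(c) If the probability did not tend to zero, Lemma~\ref{lem:test} would give $(0,c)\subseteq\cC$, contradicting $c>c_\star$. Now suppose that an estimator is consistent for all sequences of means. By Fubini's theorem it is consistent for uniformly oriented means. The displayed probability then has positive lower limit for some $R$, which we have just excluded.

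(d) The first and last inequalities were noted above. If $c_\star<\ell_\star^2$, parts (a) and (c) would contradict each other at any ratio in between. Suppose that $\kappa_\Pi<c_\star$ for some $\Pi\in\cE$, and choose $\kappa_\Pi<c'<c<c_\star$. By (b) and Fubini's theorem, the hypothesis of Lemma~\ref{lem:test} holds at ratio $c$. Its conclusion contradicts Lemma~\ref{lem:second} at ratio $c'$. This proves the inequalities, which show that $c_\star=\infty$ exactly when $\cE=\emptyset$. In that case every sequence of frames is a seed, and the last claim follows from Lemma~\ref{lem:boost} and \eqref{eq:certificate}.
\end{proof}

\begin{remark}[Rate]
No estimator has error $o_{\PP}(N^{-1/2})$ uniformly over a neighborhood of $\mM$. Indeed, let $\delta=N^{-1/2}$. No matrix has error below $\delta/2$ for both $\mM$ and $(1+\delta)\mM$. The two laws of the data have bounded Kullback--Leibler divergence, so they cannot be distinguished with vanishing error probability.
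\end{remark}

\begin{remark}[Part (b) can be strictly stronger than part (a)]
Take $K=2$ with $\bar\bmu\perp\bmu_1-\bmu_2$, so that $\cE$ consists of the one-block partition $\Pi$. Work in an orthonormal basis whose first vector is parallel to the single block mean $\bar\vm$. By Hadamard's inequality, the supremum defining $F_\Pi$ may be restricted to $\mA=\diag(a,0)$. For $F$, take $\mA=\diag(a,\ell_\star/(\ell_\star+c))$. We have $\cD(\vs)=\frac12\E\|\vs\|^2-I(\vs;\vs+\vg)$, and for $\vs=\mA^{1/2}\vm_z$ the mutual information $I$ is at most the entropy of the weights. This gives
\[
F(c)-F_\Pi(c)\ge\tfrac12\big(\ell_\star-c\log(1+\ell_\star/c)\big)-\sum_k\omega_k\log(1/\omega_k).
\]
The first term is positive for every $c$. Hence $c_\star\to\infty$ as $\omega_1\to0$ with $\ell_\star$ fixed.
\end{remark}

\section{Application to spherical GMM}
\label{sec:application}

Theorem~\ref{thm:main} extends the tensor method of \cite{hsu} to mixtures with subcritical spikes. As in \cite{hsu} and \cite{source}, we compute $\hW$ and $\hat\sigma^2$ from $N$ samples and then use $N$ fresh ones.

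\subsection{Weights and Gram matrix}

For $N<n\le2N$, let $\bxi_n=\hW\vx_n$, with average $\bar\bxi$. Put $\mLambda=\hat\sigma^2\hW\hW^\top$ and
\[
[\widehat\cM_3]_{ijl}=\frac1N\sum_{n=N+1}^{2N}\xi_{n,i}\xi_{n,j}\xi_{n,l}-\bar\xi_i\Lambda_{jl}-\bar\xi_j\Lambda_{il}-\bar\xi_l\Lambda_{ij}.
\]
Let $\sum_k\hat\alpha_k\hat\vv_k^{\otimes3}$ be a nearest tensor to $\widehat\cM_3$ with $\hat\alpha_k\ge0$ and $\hat\vv_1,\dots,\hat\vv_K$ orthonormal. Finding it is a problem in fixed dimension. Let $\widehat\mSigma^{(1)}$ and $\widehat\mSigma^{(2)}$ be the empirical second moments of the two halves of the fresh sample, and set
\[
\hat\omega_k=\hat\alpha_k^{-2},\qquad
\hat\bmu_k^{(s)}=\hat\alpha_k(\widehat\mSigma^{(s)}-\hat\sigma^2\mI_P)\hW^\top\hat\vv_k\quad(s=1,2).
\]

\begin{theorem}[Estimation up to rotation]
\label{thm:params}
Assume (A1)--(A3) and let $\hW$ be consistent. Then $\widehat\cM_3-\cM_3(\hW,\hW,\hW)\toas0$. Moreover, after relabeling the estimates for each $N$,
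\[
\hat\omega_k\toas\omega_k,\qquad\langle\hat\bmu_i^{(1)},\hat\bmu_j^{(2)}\rangle\toas\langle\bmu_i,\bmu_j\rangle .
\]
\end{theorem}

\begin{proof}
Given $\hW$, the $\bxi_n$ follow a mixture with means $\hW\bmu_k$ and common covariance $\sigma^2\hW\hW^\top$. The first claim follows from the formula for Gaussian third moments and \eqref{eq:average}.

The matrix $\mV=\hW\mM\mOmega^{1/2}$, with columns $\vv_k$, satisfies $\mV^\top\mV\to\mI_K$. Take any subsequence along which the bounded quantities $\mV$, $\hat\alpha_k$ and $\hat\vv_k$ converge. In the limit, $\sum_k\omega_k^{-1/2}\vv_k^{\otimes3}$ and $\sum_k\hat\alpha_k\hat\vv_k^{\otimes3}$ are orthogonal decompositions of the same tensor. Its contraction with a generic vector has simple eigenvalues, so the two bases agree up to order and signs. The condition $\hat\alpha_k\ge0$ fixes the signs. Thus, after relabeling, $\hat\alpha_k\to\omega_k^{-1/2}$ and $\hat\vv_k-\vv_k\to0$.

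Put $\mY_s=(\widehat\mSigma^{(s)}-\sigma^2\mI_P)\hW^\top$. These matrices are almost surely bounded by \eqref{eq:norm}. Given $\hW$, they are independent with mean $\mY=\mM_2\hW^\top$. Two applications of \eqref{eq:average} give $\mY_1^\top(\mY_2-\mY)\toas0$ and $(\mY_1-\mY)^\top\mY\toas0$, so $\mY_1^\top\mY_2-\mY^\top\mY\toas0$. Finally, $\hat\bmu_k^{(s)}=\hat\alpha_k\mY_s\hat\vv_k+o(1)$ and
\[
\hat\alpha_k\mY\hat\vv_k=\hat\alpha_k\mM\mOmega^{1/2}\mV^\top\hat\vv_k=\bmu_k+o(1),
\]
both in Euclidean norm. The last claim follows.
\end{proof}

The spikes are the eigenvalues of $\mOmega^{1/2}\mG\mOmega^{1/2}/\sigma^2$. They are therefore all estimated consistently, including those that produce no outlier in the sample spectrum.

\subsection{Illustration}

\begin{example}[Two components]
Let $\bmu_1,\bmu_2$ be unit vectors at an angle $\vartheta\in(0,\pi)$. Then
\[
\langle\bmu_1-\bmu_2,\bar\bmu\rangle=(\omega_1-\omega_2)(1-\cos\vartheta).
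\]
If the weights differ, $\cE=\emptyset$ and whitening has no phase transition. This covers the mixture in Figure~1 of \cite{source}, whose weights are $0.567$ and $0.433$. It can be whitened below both spectral transitions shown there.

If the weights are equal, the one-block partition $\Pi$ is equitable, with $\ell_\star=\sin^2(\vartheta/2)/\sigma^2$ and $\kappa_\Pi=\ell_\star^2$. Hence
\[
c_\star=\sin^4(\vartheta/2)/\sigma^4,
\]
and $\hW^{\rm sp}$ attains the exact threshold in polynomial time. For obtuse angles this threshold is $\ell_1^2$, which exceeds the bound $\ell_2^2$ of \cite{source}. For acute angles it is $\ell_2^2$. In particular, no estimator of bounded norm can whiten below the second transition in Figure~2 of \cite{source}.
\end{example}

\begin{example}[Four components]
Take equal weights and
\[
\bmu_{s,t}=a_0\ve_1+s\,a_1\ve_2+t\,a_2\ve_3+st\,a_3\ve_4,\qquad s,t\in\{-1,1\},
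\]
with $a_0>0$ and $a_1>a_2>a_3>0$. The functions $1,s,t,st$ are eigenvectors of $\mG\mOmega$, with eigenvalues $a_0^2,\dots,a_3^2$. The block-constant vectors of an equitable partition form an invariant subspace that contains $\one$ and is closed under products. So $\cE$ consists of the one-block partition and the three partitions by the value of $s$, $t$ or $st$. This gives $\ell_\star=a_2^2/\sigma^2$. The estimator $\hW^{\rm sp}$ is thus consistent for $c<a_2^4/\sigma^4$, however small $a_0$ and $a_3$ are. The condition of \cite{source} is $c<\min(a_0,a_3)^4/\sigma^4$.
\end{example}

\section{Conclusion}

We located the threshold for whitening any spherical GMM with linearly independent means in the LDR. It is finite exactly when the components admit a nontrivial equitable partition. All other mixtures can be whitened in linear time at every noise level, and their weights and Gram matrix can then be estimated consistently.

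Our results are asymptotic at fixed parameters, and the constants may be large for weak signals or nearly equitable configurations. We have not treated the critical ratio $c=c_\star$. We also leave open how much of the interval between $\ell_\star^2$ and $c_\star$ can be reached in polynomial time.

\end{document}
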